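# A Nearly Exponential Lower Bound for the Randomized Hoffman–Karp Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condon's randomized Hoffman–Karp algorithm tries 2n random sets of switches in each iteration and keeps the best one. She bounded its expected number of iterations by 2^{n−o(n)} on stopping simple stochastic games with n max nodes, and asked whether it runs in polynomial time. We construct games of size polynomial in n on which, from a suitable initial strategy, it makes 2^{Ω(n/log n)} iterations with high probability. This determines the exponent of its worst case up to a factor O(log n). With M samples per iteration, our bound is 2^{Ω(min{n/log n, √(Mn)})}. A simplified construction forces her Converge From Below algorithm to make 2^{Ω(n)} iterations.

## 1 Introduction

This paper concerns strategy improvement for simple stochastic games, in which two players and a fair coin move a token through a graph. Condon [3] introduced a randomized version of the algorithm of Hoffman and Karp [10]. For games with n max nodes, she proved that its expected number of iterations is at most 2^{n−f(n)} + 2^{o(n)}, for every f(n) = o(n). She closed by asking whether this algorithm, or either of her two deterministic algorithms, runs in polynomial time.

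We show that her bound has the right exponent up to a logarithmic factor. Let RHK(M) denote her algorithm with M samples per iteration. Her own choice is M = 2n.

**Theorem 1.** *There is a constant κ > 0 with the following property. Let n be sufficiently large, let M ≥ 1, and put k = ⌊κ·min{n/log n, √(Mn)}⌋. There are a stopping simple stochastic game with n max nodes and n^{O(1)} nodes in all, and an initial strategy, such that for every M′ ≥ M the algorithm RHK(M′) makes at least 2^k iterations with probability at least 1 − 2^{−k}.*

So the worst-case expected number of iterations of Condon's algorithm lies between 2^{Ω(n/log n)} and 2^n. This remains true if the number of samples is twice the total number of nodes. Her question also has a negative answer for a second algorithm.

**Theorem 2.** *There are stopping simple stochastic games with n max nodes and n^{O(1)} nodes in all on which Converge From Below makes 2^{Ω(n)} iterations.*

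These results sharpen Condon's analysis from below. They do not give a faster algorithm for the game problem. Their exponents are measured in max nodes; in terms of the total size N, the bounds are 2^{N^{Ω(1)}}.

Sections 1.1–1.3 give definitions, the algorithms and earlier work. Section 2 builds the games and shows that they simulate a binary counter whenever two timing conditions hold. Section 3 verifies those conditions for the two algorithms, and Section 4 lists open problems.

### 1.1 Definitions

A *simple stochastic game* (SSG) has max, min and average nodes, each with two outgoing edges, together with a 0-sink and a 1-sink. Parallel edges are allowed. The players Max and Min choose the edge at their own nodes, and a fair coin chooses it at an average node. Max wants the token to reach the 1-sink. The game is *stopping* if every pair of strategies leads to a sink with probability one.

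A max strategy σ selects one edge at each max node. The *value* of a node under σ is the probability of reaching the 1-sink when Min replies optimally. The *advantage* of a max node is the value of its unselected edge minus the value of its selected edge. The node is *switchable* if its advantage is positive.

We use one theorem on stochastic shortest paths. Consider a finite one-player game in which Min minimizes the expected total reward collected before a terminal node is reached. Call a stationary strategy *proper* if it reaches the terminal with probability one from every node.

**Lemma 1** (Bertsekas and Tsitsiklis [2]). *Suppose that a proper strategy exists, and that every other stationary strategy has total reward +∞ from some node. Then the optimal values are the unique solution of the optimality equations, and one proper strategy attains all of them.*

### 1.2 Notation and Algorithms

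Logarithms are to base 2. We also call an iteration a *round*.

**algorithm** RHK(M)

> start with a max strategy σ and an optimal reply of Min
>
> **while** some max node is switchable
>
> > draw M independent, uniformly random non-empty sets of switchable max nodes
> >
> > for each set, switch its nodes in σ and add up the resulting values of all nodes
> >
> > replace σ by a candidate with the largest sum, breaking ties arbitrarily

The deterministic Hoffman–Karp algorithm instead switches every switchable max node. We recall Converge From Below in Section 3.2.

### 1.3 Previous Work

The SSG problem is now known to be solvable in polynomial time, by OpenAI's work on linear programming [13]; see Fearnley's exposition [5]. That method is not strategy improvement and does not answer Condon's question about her algorithms.

For a single random set per iteration, Mansour and Singh [12] proved an upper bound of O(2^{0.78n}) on two-action Markov decision processes. Tripathi, Valkanova and Kumar [14] obtained the same bound for SSGs. A different randomized rule needs only 2^{O(√n)} steps (Ludwig [11]; see Hansen and Zwick [9] for a better constant). Theorem 1 shows that Condon's rule cannot match that bound.

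Friedmann [6] proved exponential lower bounds for deterministic strategy improvement. Andersson [1] treated the Hoffman–Karp algorithm, and Fearnley [4] treated Markov decision processes. Friedmann, Hansen and Zwick [8] proved a bound of 2^{Ω(n^{1/4})} for switching one random node, and Friedmann's thesis [7] gives a superpolynomial bound for switching one random set. We know of no earlier superpolynomial bound for Condon's best-of-2n rule.

Several of our ideas come from [6, 8]. These are the binary counter whose bits are cycles of max nodes, the repeated reopening of slowly closing cycles, and the use of lanes as delays. Our passage from rewards to probabilities follows Zwick and Paterson [15].

The new ingredient is to use Condon's selection rule against her algorithm. A single random set can miss a necessary switch for t consecutive rounds with probability 2^{−t}. A counter that must survive 2^k rounds then needs delays of order k at every bit. We add *observer* nodes, which force the best of 2n samples to complete all necessary switches within O(log k) rounds, except with exponentially small probability. Signals travel through average nodes, so they need no switches on the way. Each bit then costs only O(log k) max nodes.

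## 2 The Games

### 2.1 A Game with Rewards

Let k be sufficiently large, and let K be the least power of two with K ≥ k⁴. The construction has two further integer parameters m and R, both between 2 and 10⁴k. Put

$$\eta=K^{-4},\qquad U=K^3,\qquad w_j=K^{5+6j},\qquad W_j=K^4w_j,\qquad G_j=\sum_{l<j}w_l-\frac{w_0}{2},$$

where levels are indexed from 0 to k. Note that ηW_j = w_j and W_{j−1} = w_j/K².

We first define a game H with rewards on its edges and a terminal node of value 0. We describe H by equations. A minimum denotes a min node, a convex combination denotes a random node, and a term z + r denotes an edge to z with reward r.

**Signals.** Both F_{k+1} and S_{k+1} denote the terminal. For 0 ≤ j ≤ k, the *fast* and *slow* signals are

$$
\begin{aligned}
F_j&=(1-\eta)F_{j+1}+\eta\min\{y_{j,m},\ S_{j+1}+W_j\},\\
S_j&=(1-\eta)S_{j+1}+\eta\min\{y_{j,2m},\ S_{j+1}+W_j\}.
\end{aligned}\tag{1}
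$$

**Lanes.** For 0 ≤ j ≤ k, lane j consists of max nodes y_{j,1}, …, y_{j,2m}. The two options of y_{j,t} are

$$\textit{rest: } F_{j+1},\qquad\quad \textit{run: } \min\{y_{j,t-1}-1,\ S_{j+1}+W_j+2m\}.$$

For j ≥ 1, the symbol y_{j,0} stands for x_{j,1} − W_j. For y_{0,1}, the first term of the minimum is omitted. A lane is *at position t* if its first t nodes run and the others rest.

**Locks.** For 1 ≤ j ≤ k, lock j is a cycle of max nodes x_{j,1}, …, x_{j,2R}, with x_{j,0} = x_{j,2R}. The two options of x_{j,p} are

$$\textit{open: } \min\{e_p,\ F_{j+1}+G_j-pU\},\qquad\quad \textit{close: } \min\{x_{j,p-1}+1,\ S_{j+1}+3W_j\},$$

where

$$e_p=\Big(1-\frac pK\Big)S_0+\frac pK F_0+2p\quad(p\le R),\qquad\quad e_p=S_0+2p\quad(p>R).$$

The nodes with p ≤ R form the *fast half* of the lock, and the others form the *slow half*. A lock is *shut* if all its nodes are closed.

Every option is represented by a min node, using two parallel edges when there is only one term. The options *rest* and *open* are the *defaults*, and d(z) denotes the default option of the max node z. The initial strategy chooses every default.

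**Observers.** For each max node z we add a min node min{z, d(z)}. For each lock node z we also add a min node min{z, d(z) + U}. No edge of H enters an observer.

The game H has 2m(k+1) + 2Rk max nodes and O(k²) nodes in all. In particular, |H| ≤ K/100 and R ≤ K/100. All rewards have absolute value below B = 4W_k.

**Lemma 2.**

(a) *For every max strategy, the equations of H have a unique solution V, which is Min's optimal total reward.*

(b) *Switching any set of nodes of positive advantage decreases no value. Each switched node rises by at least its advantage.*

*Proof.* Every cycle of H, other than the cycle of a lock, passes through a signal. From a signal, the token follows the chain (1) directly to the terminal with probability at least (1−η)^{k+1} ≥ 1/2.

Hence a min strategy is proper if it chooses the second term of some close option in every shut lock. The expected number of moves is then at most 4|H| ≤ K. Every other min strategy keeps the token on the cycle of a shut lock, which has positive reward. Lemma 1 now gives (a).

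For (b), let P and r be the transition matrix and reward vector of the new max strategy together with a proper optimal reply. The old values satisfy V ≤ r + PV, with slack at least the advantage at each switched node. Iterating this inequality proves (b). ∎

### 2.2 The Simple Stochastic Game

Let γ = 1/(BK^{16}). We turn H into a stopping SSG Γ as follows.

- The terminal becomes an average node leading to the two sinks.
- An edge of reward r is followed with probability 1−γ. With probability γ the game instead stops, and Max wins with probability (B+r)/(2B).
- All these probabilities, and those at random nodes of H, are dyadic. We implement each by a chain of average nodes.

This takes O(k log K) nodes per edge, so there are at most K nodes so far. Finally, we add K^{11} copies of each observer min{z, d(z)} and K² copies of each observer min{z, d(z)+U}. A *copy* is an average node with both edges to the observer. The size of Γ is polynomial in k.

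**Lemma 3.** *There are weights ω_u ≥ 1 on the nodes of H, with Σω_u ≤ K, for which the following holds. Define*

$$\Phi=\sum_{u\in H}\omega_uV(u)+K^2\sum_{z\text{ in a lock}}\min\{V(z),V(d(z))+U\}+K^{11}\sum_{z\text{ max}}\min\{V(z),V(d(z))\}.\tag{2}$$

(a) *An advantage in H of absolute value at least 1 has the same sign in Γ.*

(b) *If one max strategy has at least as large a sum of values in Γ as another, then its Φ is at least that of the other minus 1.*

*Proof.* In Γ, a node u of H has value 1/2 + γV^γ(u)/(2B), where V^γ is the value in H with discount factor 1−γ.

Fix the max strategy. A proper min strategy with transition matrix P makes at most K moves in expectation, so its total reward vector X satisfies ‖X‖∞ ≤ BK. Its discounted reward vector X^γ satisfies

$$(I-(1-\gamma)P)(X-X^\gamma)=\gamma PX.$$

Thus ‖X − X^γ‖∞ ≤ γBK² = K^{−14}.

An improper strategy has discounted reward at least 1/(4γ) > BK + 1 on the cycle of a lock, so it is not optimal. It follows that ‖V − V^γ‖∞ ≤ K^{−14}. This proves (a).

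Each auxiliary average node has a value that is a fixed convex combination of constants and values of nodes of H. Collecting coefficients defines the weights ω_u. The sum of all values in Γ is then a constant plus γ/(2B) times the weighted sum (2), with the discounted values of the nodes in place of the undiscounted ones. The total weight in (2) is at most 2K^{12}, which proves (b). ∎

From now on, a node name also denotes its value in H. The *loss* of a max node z is max{0, d(z) − z}, and Λ is the sum of all losses. A node with positive loss is switchable, and its advantage equals its loss.

### 2.3 The Five Stages

A counter value is a set c ⊆ {1, …, k}. Suppose c is not the full set, and let j be its least missing element. Write

$$c_i=\sum_{l\in c,\ l\ge i}w_l .$$

One increment of the counter has five stages, each with an *active level* a. Unless the table says otherwise, every level i ≥ 1 is in its *normal state*:

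- if i ∈ c, lock i is shut and lane i is at position 2m;
- if i ∉ c, lock i is not shut and lane i is at position 0.

| Stage | a | Strategy |
|---|---|---|
| 1 | 0 | Lane 0 is at a position in [0, m). |
| 2 | 0 | Lane 0 is at a position in [m, 2m). |
| 3 | j | Lane 0 is at position 2m, and x_{j,1} is open. |
| 4 | j | Lane 0 is at position 2m, lock j is shut, and lane j is at a position in [0, m). |
| 5 | j | Lock j is shut, and lane j is at a position in [m, 2m). Lanes 0, …, j−1 are arbitrary. The slow halves of locks 1, …, j−1 are closed, and their fast halves are arbitrary. |

A lock i ∉ c is called *free*, except for lock j in Stages 3–5. We order the nodes of a free lock as 1, …, 2R in Stages 1, 3 and 4, and as R+1, …, 2R, 1, …, R in Stages 2 and 5.

**Lemma 4.** *Consider a strategy in one of the five stages.*

(a) *The signals, and hence all default options, depend only on c and the stage. For i ≥ 1 we have S_i = c_i. Also S_0 = c_1 in Stages 1 and 2, and S_0 = c_1 + w_0 in the other stages. In Stages 2 and 5, F_i − S_i = (1−η)^{a−i}w_a for i ≤ a. In all other cases F_i = S_i.*

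(b) *In a free lock, the switchable nodes are the first open node and the closed nodes after it. The latter have loss at least 1. In Stages 2 and 5, if the slow half contains an open node, then every closed node of the fast half has loss at least w_a/(4K).*

(c) *In Stage 3, every node x_{j,p} with p ≥ 2 has a close option exceeding its open option by at least U. The node x_{j,1} is switchable exactly when it is the only open node of lock j.*

(d) *In Stage 5, the switchable nodes below level j are the running lane nodes and the closed nodes of the fast halves. Each has loss at least w_j/(4K).*

(e) *Outside Stage 3, the only switchable node of the active lane is its first resting node. Its advantage is at least W_a.*

(f) *No other max node is switchable, and every advantage has absolute value at least 1.*

*Proof.* We assume the signal values in (a), compute all other values, and then check (1). By Lemma 2(a), the resulting solution is the value vector.

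*Shut locks with F_{i+1} = S_{i+1}.* All nodes have value S_{i+1} + 3W_i. Their open options are at most F_{i+1} + G_i, which is smaller by more than W_i.

*Other locks with F_{i+1} = S_{i+1}.* All nodes have value at most

$$F_{i+1}+G_i+2R<S_{i+1}+W_i/2.\tag{3}$$

So the second term of a close option is never the minimum. A close option therefore equals the open option of the nearest open predecessor on the cycle, plus the distance to that predecessor.

*Free locks.* Let lock i be free, and put Δ = F_0 − S_0. The number S_0 − c_{i+1} is a sum of distinct terms w_l with l < i, and it omits w_a. Therefore

$$F_{i+1}+G_i-pU\ \ge\ S_0+w_a-\frac{w_0}{2}-2RU\ >\ S_0+\frac RK w_a+4R\ \ge\ e_p .$$

The open option of x_{i,p} is thus e_p.

Along the chosen order, e_p increases by at least 2 at each step. In Stages 2 and 5 we have Δ ≥ w_a/2, and each step that ends in the fast half increases e_p by at least Δ/K − 4R + 2.

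Consider a node after the first open node. Its nearest open predecessor is earlier in the order, so its close option is worse than its open option by at least 1. If the node is in the fast half in Stage 2 or 5, the difference is at least Δ/K − 4R ≥ w_a/(4K).

Now consider the first open node, or a node before it. Its nearest open predecessor is the last open node in the order. Its close option is therefore better than its open option by at least 1. This proves (b).

*Lock j in Stage 3.* Here F_{j+1} + G_j = S_0 − w_0/2. The open option of x_{j,p} is thus S_0 − w_0/2 − pU.

Since x_{j,1} is open, the nearest open predecessor of a node p ≥ 2 has a smaller index. This gives the first claim of (c).

If another node is open, the close option of x_{j,1} is worse than its open option by at least U − 2R. Otherwise it is better by 2R. This completes (c).

*Levels i < j in Stage 5.* We have F_{i+1} ≥ S_{i+1} + w_j/2. Write C = S_{i+1} + 3W_i. Then S_0 + 4R + 1 ≤ C ≤ S_0 + 3W_{j−1}.

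For i ≥ 1, an open option in the slow half of lock i is at most S_0 + 4R. An open option in the fast half exceeds C by at least

$$\frac{w_j}{2K}-3W_{j-1}\ \ge\ \frac{w_j}{4K}.$$

Consequently every node of the lock has value at least C, and every close option equals C.

By induction along lane i, all its run options lie between S_{i+1} + W_i + 1 and S_{i+1} + W_i + 2m. They are at least w_j/(4K) below the rest option F_{i+1}. This proves (d).

*The remaining lanes.* These have F_{i+1} = S_{i+1}. If i = 0 or lock i is shut, a running node y_{i,t} has value S_{i+1} + W_i + 2m − t + 1. The first resting node has advantage at least W_i, and later nodes have advantage −1.

If lock i is not shut, its lane is at position 0. By (3), its first node has advantage below −1, and the others have advantage −1. This proves (e) and (f).

*The signals.* Below level j in Stage 5, both minima in (1) equal S_{i+1} + W_i. At any other level, a minimum equals S_{i+1} + W_i if its lane node runs, and S_{i+1} if that node rests. Substituting in (1) gives the values in (a). ∎

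By Lemmas 3(a) and 4(f), the games H and Γ have the same switchable nodes in every stage. We also need to know how far the values can move within a stage.

**Lemma 5.** *Consider a round that starts and finishes in the same stage.*

(a) *The total loss does not increase, and the last term of (2) increases by K^{11} times the decrease in Λ.*

(b) *Outside Stage 3, we have Λ ≤ W_a. The first two terms of (2) together increase by at most 3KW_a. They increase by at most W_a/K if the active lane does not advance.*

(c) *In Stage 3, Λ is an integer at most K². If z′ nodes of lock j close, the first two terms of (2) together increase by at most (z′ + 1/10)K⁵.*

*Proof.* The default options are constant during a stage, and values do not decrease. This gives (a).

For (b), the proof of Lemma 4 places every node of a free lock in the interval

$$[\,S_0,\ S_0+(R/K)(F_0-S_0)+6R\,],$$

whose length is at most w_a. In Stage 5, the lock nodes below level j lie in [S_0, S_0 + w_j]. The nodes of a lane i < j lie in [S_{i+1}, S_{i+1} + w_j].

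Thus each loss is at most w_a, and Λ ≤ Kw_a ≤ W_a. If the active lane does not advance, every node of H changes by at most w_a. The first two terms of (2) have total weight at most K³, so they increase by at most K³w_a = W_a/K.

An advance additionally raises one lane node and at most one run option, each by at most 2W_a. This adds at most 2KW_a.

For (c), all values in Stage 3 are integers. The nodes of free locks vary by at most 6R ≤ K, and they are the only nodes with loss. Hence Λ ≤ K².

Nodes of lock j vary by at most 3RU. The first term of (2) therefore increases by at most 3RKU ≤ 0.03K⁵. In the second term, the free locks contribute at most K⁴. By Lemma 4(c), lock j contributes exactly K²Uz′ = K⁵z′. ∎

### 2.4 The Counter

Stages 1, 2, 4 and 5 end when the active lane reaches the upper end of its range. Stage 3 ends when lock j shuts. For an integer D, consider two timing conditions.

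- **(T1)** Every stage ends within D rounds, provided that no free lock shuts in the meantime.
- **(T2)** In Stages 1, 2 and 5, under the same proviso, Λ ≤ 7w_a/K⁶ just before the last round of the stage.

**Lemma 6.** *Let R > 4D. Suppose that a run starts from the initial strategy, switches only switchable nodes, and satisfies (T1) and (T2). Then it passes through all 2^k counter values in increasing order, and it has at least 5(2^k − 1) rounds.*

*Proof.* By Lemma 4, a round preserves the description of the current stage unless it ends that stage or shuts a free lock. By Lemma 4(b), at most one node of each free lock closes in a round.

We prove by induction that Stage 1 begins with at most 3D closed nodes in the fast half of each free lock. This holds initially, with c = ∅.

*Stage 1.* During its first D rounds, each free lock has at most 4D < R closed nodes in its fast half. So no free lock shuts, and the stage ends by (T1).

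Before the last round, Λ ≤ 7/K < 1. By Lemma 4(b), the slow half of every free lock is then entirely open, and none of its nodes is switchable. These halves are therefore open when Stage 2 begins.

*Stages 2–5.* In the next 4D rounds, fewer than R nodes of any such slow half can close while its lock is free. Hence no free lock shuts, and (T1) applies to these four stages in turn.

Before the last round of Stage 2, Λ < w_0/(4K). By Lemma 4(b), the fast half of every free lock is entirely open, and none of its nodes is switchable. In particular x_{j,1} is open when Stage 3 begins. By Lemma 4(c), it stays open until lock j shuts. Stages 4 and 5 follow.

Before the last round of Stage 5, Λ < w_j/(4K). By Lemma 4(d), all lanes below level j rest and the fast halves of all locks below level j are open. None of these nodes is switchable.

The last round therefore produces a Stage 1 strategy for the next counter value

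$$(c\cup\{j\})\setminus\{1,\dots,j-1\},$$

unless that value is the full set, in which case we are done. The locks below j have open fast halves. A free lock above j had an open fast half at the start of Stage 3, and at most 3D of its nodes have closed since. This completes the induction.

There are 2^k − 1 increments, each with five stages. ∎

## 3 Lower Bounds

### 3.1 The Randomized Hoffman–Karp Algorithm

We now prove Theorem 1. Set

$$g=11\log K+1,\qquad \ell=\max\{20g,\ \lceil 30k/M\rceil\},\qquad m=\ell+1,\qquad D=40\ell,\qquad R=4D+1.$$

For large k, both m and R are at most 10⁴k, as required. Run RHK(M′) on Γ, where M′ ≥ M.

In Stage 3, let z be the number of open nodes x_{j,p} with p ≥ 2. Call a set of switchable nodes *typical* in the following cases.

- Outside Stage 3: it contains the first resting node of the active lane, and its nodes carry at least half of Λ.
- In Stage 3 with Λ > 0: its nodes carry at least half of Λ.
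- In Stage 3 with Λ = 0 and z > 0: it contains at least half of those z nodes.
- In Stage 3 with Λ = z = 0: it contains x_{j,1}.

A uniformly random subset contains a specified node with probability 1/2. By complementation, it carries at least half of any given nonnegative weight with probability at least 1/2. In the first case these events are independent, because the resting node has no loss.

So a uniformly random subset is typical with probability at least 1/4. Typical sets are non-empty, so excluding the empty set only increases this probability.

A round is *good* if at least one of its samples is typical. If the run ever leaves the sequence of stages, we count all later rounds as good. Given the past, a round fails to be good with probability at most (3/4)^M.

**Lemma 7.** *With probability at least 1 − 2^{−k}, every window of ℓ consecutive rounds among the first 5D·2^k rounds contains at least ℓ/20 good rounds.*

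*Proof.* A window has at most 2^{0.29ℓ} subsets of fewer than ℓ/20 rounds. For each subset, the probability that all remaining rounds fail is at most

$$(3/4)^{0.95M\ell}\le 2^{-0.39M\ell}.$$

A given window therefore fails with probability at most 2^{−Mℓ/10} ≤ 2^{−3k}. A union bound over the windows finishes the proof. ∎

**Lemma 8.** *On the event in Lemma 7, the conditions (T1) and (T2) hold for all 2^k − 1 increments.*

*Proof.* We argue stage by stage, assuming that no free lock shuts. Earlier stages have lasted at most D rounds each, so Lemma 7 covers the rounds considered.

Consider a good round that does not end its stage, and let Λ′ be the loss after it. By Lemma 3(b), the increase in Φ is at least the increase produced by a typical set, minus 1. We bound the typical increase from below by Lemma 2(b), and the actual increase from above by Lemma 5.

*Stages 1, 2, 4 and 5.* A typical set increases Φ by at least W_a + K^{11}Λ/2. Hence

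$$K^{11}\Lambda'\ \le\ \tfrac12K^{11}\Lambda+3KW_a.\tag{4}$$

The lane advances at most once per round and must advance m = ℓ + 1 times. So none of the first ℓ rounds ends the stage, and at least g of them are good.

Initially Λ ≤ W_a, and Λ never increases. Applying (4) to these g rounds gives K^{11}Λ ≤ W_a + 6KW_a. Thus Λ ≤ 7w_a/K⁶ from then on, which proves (T2).

Suppose now that a good round does not advance the lane. The sharper estimate in Lemma 5(b) gives

$$K^{11}(\Lambda-\Lambda')\ \ge\ \tfrac12K^{11}\Lambda+W_a-\frac{W_a}{K}-1\ \ge\ \tfrac12K^{11}\Lambda+\tfrac12W_a .$$

This forces both Λ′ ≤ Λ/2 and Λ ≥ W_a/K^{11}. Since Λ starts at no more than W_a, there are at most g such rounds. The stage therefore ends within m + g ≤ 2ℓ good rounds.

*Stage 3.* First suppose Λ > 0. A typical set increases Φ by at least K^{11}Λ/2. By Lemma 5(c), the first two terms of (2) increase by at most K⁶. Thus Λ′ ≤ Λ/2 + 2K^{−5}.

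Both losses are integers, so Λ′ ≤ Λ/2. After at most 2 log K + 1 good rounds, the loss is zero, and it stays zero during the stage.

Next suppose Λ = 0 and z > 0. A typical set increases the second term of (2) by at least K²Uz/2 = K⁵z/2. If the selected set closes z′ nodes of lock j, Lemma 5(c) gives

$$z'\ \ge\ \frac z2-\frac1{10}-K^{-5}.$$

By integrality, z′ ≥ z/2. Closed nodes of lock j do not reopen, so z reaches zero within log(2R) + 1 good rounds.

Finally suppose Λ = z = 0. A typical set shuts lock j and raises x_{j,1} by at least W_j. A set that does not shut it increases Φ by at most K⁵/10. The next good round therefore ends the stage.

Every stage thus needs at most 2ℓ good rounds. Any D = 40ℓ consecutive rounds contain that many, which proves (T1). ∎

*Proof of Theorem 1.* By Lemmas 6–8, the algorithm makes at least 5(2^k − 1) ≥ 2^k iterations with probability at least 1 − 2^{−k}.

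The number of max nodes is O(kℓ) = O(k log k + k²/M). For sufficiently small κ, the value of k in the theorem makes this at most n. We reach exactly n by adding max nodes with both edges to the 0-sink. These are never switchable and do not affect the sums. The total size is polynomial in n. ∎

### 3.2 The Converge From Below Algorithm

Converge From Below [3, Section 3.2] maintains a vector v that satisfies the optimality equations at all max and average nodes. Initially v is zero at every min node. An iteration has two steps.

1. Each max node selects its child of larger v-value, choosing uniformly if there is a tie. A linear program computes the value vector x of this strategy against Min's optimal reply.
2. The new vector v agrees with x at the min nodes, and again satisfies the equations at the max and average nodes.

The algorithm stops when v is the optimal value vector.

*Proof of Theorem 2.* Take m = D = 2 and R = 9, and omit the observers and their copies. The game has 22k + 4 max nodes.

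We first run the deterministic Hoffman–Karp algorithm on it. Stages 1, 2, 4 and 5 each take two rounds. The first of these switches every node with positive loss, so Λ = 0 before the second. Stage 3 takes at most two rounds, by Lemma 4(c). Thus (T1) and (T2) hold, and Lemma 6 gives at least 5(2^k − 1) rounds. By Lemmas 3(a) and 4(f), no max node is tied during these rounds.

Now give the edge from each max node to its default option reward 1, and subtract 1 from both edges leaving that option. This changes no advantage in H, and Lemmas 2 and 3(a) remain valid. Build Γ as before.

From a child of a max node of Γ, the token passes only through average nodes before it meets a min node or a sink. The v-values of these children are therefore determined by the v-values of the min nodes.

Initially the default child has value γ(B+1)/(2B), and the other child has value γ/2. So the first iteration selects the initial strategy of Section 2.1.

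In each later iteration, v agrees with the preceding x at all children of max nodes. Step 1 therefore switches exactly the switchable nodes. Converge From Below consequently visits the same strategies as the Hoffman–Karp algorithm. It can stop only when its next strategy would be optimal, so it makes at least 2^k iterations. ∎

## 4 Conclusions

Neither Condon's randomized algorithm nor her Converge From Below algorithm runs in polynomial time in the worst case. For the randomized algorithm, the worst-case expected number of iterations on games of polynomial size with n max nodes lies between 2^{Ω(n/log n)} and 2^n.

We have not closed the remaining logarithmic gap in the exponent. In our games it comes from the O(log n) rounds needed to finish polynomially many simultaneous switches, and we do not know whether an upper bound of 2^{o(n)} holds. It is also open whether comparable lower bounds hold on games of total size O(n). Our results do not address local search on Condon's quadratic program.

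## References

[1] D. Andersson. Extending Friedmann's lower bound to the Hoffman–Karp algorithm. Preprint, 2009.

[2] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16:580–595, 1991.

[3] A. Condon. On algorithms for simple stochastic games. In *Advances in Computational Complexity Theory*, DIMACS Series 13, 1993.

[4] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010. arXiv:1003.3418.

[5] J. Fearnley. How OpenAI solved the L∞-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[6] O. Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science* 7(3), 2011. arXiv:1106.0778.

[7] O. Friedmann. *Exponential Lower Bounds for Solving Infinitary Payoff Games and Linear Programs*. Ph.D. thesis, University of Munich, 2011.

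[8] O. Friedmann, T. D. Hansen and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *STOC*, 2011.

[9] T. D. Hansen and U. Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

[10] A. Hoffman and R. Karp. On nonterminating stochastic games. *Management Science* 12:359–370, 1966.

[11] W. Ludwig. A subexponential randomized algorithm for the simple stochastic game problem. *Information and Computation* 117:151–155, 1995.

[12] Y. Mansour and S. Singh. On the complexity of policy iteration. *UAI*, 401–408, 1999.

[13] OpenAI. Strongly polynomial linear programming. Preprint, November 24, 2026.

[14] R. Tripathi, E. Valkanova and V. S. A. Kumar. On strategy improvement algorithms for simple stochastic games. *Journal of Discrete Algorithms* 9:263–278, 2011.

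[15] U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158:343–359, 1996.
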